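\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,times}
\newtheorem{thm}{Theorem}
\newtheorem{lmma}{Lemma}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\dep}{\mathrm{dep}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Bayes Factors for the Number of Local Extrema:\\ Exact Rates, a Smoothness Threshold and a Consistent Prior}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study whether a posterior distribution finds the shape of a regression function, meaning the number and order of its local extrema. For the local extrema spline prior of Wheeler, Dunson and Herring, shapes with too few extrema are known to be rejected. Shapes with too many are not separated from the truth, and we determine what happens to them. At a smooth function with nondegenerate extrema, the log Bayes factor against each wrong shape has exact order $n^{1/4}$, $n^{2/7}$, $n^{2/5}$ or $n$, according to a combinatorial rule. With at most three spare change points, shape selection is consistent above H\"older smoothness $5/4$ and can fail at any smoothness below $5/4$. It can also fail at polynomials such as $(x-1/2)^4$. Finally, a reweighting gives one fixed prior that selects the true shape of every Lipschitz function with finitely many monotone pieces, allowing flat regions, degenerate extrema and any number of extrema.
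\end{abstract}

\section{Introduction}

This paper concerns Bayesian inference on the shape of a regression function $f_0:[0,1]\to\mathbb R$. One may ask whether a dose response turns down at high doses, or whether a force tracing has one peak or two. Wheeler et al.\ (2017) proposed to answer all such questions with one prior. The derivative of their local extrema spline is a polynomial of degree $H$ times a nonnegative spline. The roots of the polynomial determine the shape, and any two shapes can be compared by a Bayes factor. We ask whether this Bayes factor favors the true shape.

Wheeler et al.\ proved one half of what is needed: a hypothesis allowing too few extrema is rejected, because it lies at a positive distance from $f_0$. The other half is different in kind. Functions with additional extrema approximate $f_0$ arbitrarily well, both hypotheses are infinite dimensional, and $f_0$ is in the Kullback--Leibler support of both. Posterior consistency for the curve therefore says nothing about whether an extremum reported by the posterior is real.

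Earlier work has gone around this difficulty. For monotonicity, Scott et al.\ (2015) obtain consistency under both hypotheses by letting the prior depend on the sample size $n$ and assuming that the alternative gives exponentially small mass to a neighborhood of the null. Salomond (2018) and Chakraborty and Ghosal (2021) replace the Bayes factor by the posterior probability of a neighborhood of the null that shrinks with $n$. Li et al.\ (2024) estimate the number of nondegenerate extrema of a twice differentiable function from the modes of a posterior density, using a Gaussian process tuned to $n$, and Price et al.\ (2025) take the number of stationary points as given. Frequentist procedures can recover the number of extrema (Davies and Kovac, 2001). We know of no corresponding result for Bayes factors among general shapes under a fixed prior.

We first analyze the prior of Wheeler et al.\ as they defined it, including the random knots, the point masses and the hyperpriors. For smooth curves with nondegenerate extrema, Theorem 1 proves consistency and gives the exact order of the evidence against every wrong shape. Theorem 2 shows that consistency has a smoothness threshold, which for $H=3$ is exactly $5/4$. Below the threshold, roughness far from an extremum can cause the posterior to split that extremum into three. Theorem 3 shows that degenerate stationary points cause inconsistency even for polynomials. Both failures occur under the assumptions that Wheeler et al.\ make for testing.

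We then remove these restrictions by changing the prior. Theorem 4 shows that penalizing small rises and falls, in the spirit of the nonlocal priors of Johnson and Rossell (2010), gives consistency at every piecewise monotone Lipschitz function. The new prior does not depend on $n$ and needs no upper bound on the number of extrema. It also covers flat regions, which Wheeler et al.\ exclude from testing.

\section{Model}

\subsection{Local Extrema Spline Prior}

We observe $Y=(y_1,\ldots,y_n)$, where $y_i=f_0(x_i)+\eps_i$, $x_i=i/n$, and the $\eps_i$ are independent $\mathrm N(0,\sigma_0^2)$. The variance is unknown, and $\sigma^{-2}$ has a gamma prior, independent of the curve. A local extrema spline is
\begin{align}
f(x)=\beta_0+\int_0^xP(u)g(u)\,du,\qquad P(x)=M\prod_{l=1}^H(x-\alpha_l),\qquad g=\sum_{k\ge1}\beta_kB_k. \label{model}
\end{align}
Here $M\neq0$ is fixed, $\beta_k\ge0$ for $k\ge1$, and the $B_k$ are the $K+j+1$ B-splines of degree $j\geq1$ on $[0,1]$ with a set $T$ of $K$ simple interior knots.

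The knot set is a random binary tree of dyadic rationals. An odd multiple $v$ of $2^{-i-1}$ has depth $\dep(v)=i$ and children $v\pm2^{-i-2}$. The root $1/2$ belongs to $T$. Each child $v$ of a node of $T$ is included independently with probability $2^{-\dep(v)}$.

Given $T$, $\pi$ and $\lambda$, the coefficients $\beta_k$, $k\ge1$, are independent. Each is zero with probability $\pi$ and is otherwise exponential with rate $\lambda$. The prior on $\pi$ is beta, that on $\lambda$ is gamma truncated to $\lambda>\lambda_0>0$, and that on $\beta_0$ is centered normal. The roots, or change points, $\alpha_l$ are independent truncated normal variables on a compact interval $\mathcal A$ containing $[0,1]$ in its interior. All hyperparameters are arbitrary but fixed. We write $\Pi$ for the prior.

\subsection{Curve Shapes}

A shape $S$ is a word of alternating signs, listing the directions of the monotone pieces of a curve from left to right. Thus $(+-)$ is an umbrella and $(+-+)$ is an `N'. Let $H(S)$ be its number of sign changes. The shape $S_0$ of $f_0$ is the shortest word for which $f_0$ is weakly monotone, in the stated directions, on consecutive intervals covering $[0,1]$. Constants have the empty word. Put $H_0=H(S_0)$.

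Wheeler et al.\ define their hypotheses through the change points, and we do the same: the hypothesis $S$ is the event that $P$ has sign pattern $S$ on $(0,1)$. Call $S$ attainable if $\Pi(S)>0$. Every nonempty shape with $H(S)<H$ is attainable, as is one of the two with $H(S)=H$. The Bayes factor is
\[
BF(S_0,S)=\pr(Y\mid S_0)/\pr(Y\mid S).
\]

Call $f_0$ \emph{regular} if $f_0'$ is continuous, its only zeros are sign changes $a_1<\cdots<a_{H_0}$ in $(0,1)$, and $|f_0'(x)|\ge c\prod_i|x-a_i|$ for some $c>0$. For a twice continuously differentiable function, this says that $f_0'(0)f_0'(1)\ne0$ and that $f_0''\neq0$ wherever $f_0'=0$. For $1<s\le2$, write $f_0\in C^s$ if $|f_0'(x)-f_0'(x')|\le C|x-x'|^{s-1}$.

\section{Bayes Factors for Curve Shapes}

\subsection{Rates of Evidence}

For $S\ne S_0$, let $e\in\{0,1,2\}$ be the number of endpoints at which the directions of $S$ and $S_0$ differ. Define the integer $p$ by $H(S)=H_0+e+2p$. If $p\ge0$, then $S$ is obtained from $S_0$ by adding $e$ turns at the ends and $p$ pairs of extrema. If $p<0$, then $S_0$ is not a subword of $S$. Set
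\[
\gamma(S)=\begin{cases}1/4,&p=0,\\ 2/7,&1\le p\le H_0,\\ 2/5,&p>H_0,\\ 1,&p<0.\end{cases}
\]

\begin{thm}
Let $f_0\in C^s$ be regular, and let $S_0$ and $S\ne S_0$ be attainable. If $s>3/2$, there is a constant $c>0$ such that, almost surely for all large $n$,
\begin{align}
\log BF(S_0,S)\ge c\,n^{\gamma(S)}. \label{lower}
\end{align}
In particular, $\Pi(S_0\mid Y)\to1$ almost surely. If $s=2$, then also $\log BF(S_0,S)\le Cn^{\gamma(S)}$ for some constant $C$, almost surely for all large $n$.
\end{thm}

The exponents come from the following balance, which the proof makes precise. Suppose that $m$ surplus roots lie near a point where $f_0'$ vanishes to order $r$. To follow $f_0'$ up to distance $t$ from that point, the spline needs coefficients of size $t^{-m}$, which cost $t^{-m}$ in log prior. The misfit within distance $t$ costs $nt^{2r+3}$ in log likelihood. The best $t$ gives $n^{m/(m+2r+3)}$. A turn at an endpoint has $(m,r)=(1,0)$, a pair at a true extremum has $(2,1)$, and a pair on a slope has $(2,0)$. Table 1 gives examples.

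\begin{table}[h]
\centering
\caption{Order of the log Bayes factor at a smooth regular curve.}
\begin{tabular}{llc}
True shape&Competing shape&Order\\[3pt]
umbrella $(+-)$&`N' $(+-+)$&$n^{1/4}$\\
umbrella $(+-)$&two peaks $(+-+-)$&$n^{2/7}$\\
increasing $(+)$&`N' $(+-+)$&$n^{2/5}$\\
umbrella $(+-)$&increasing $(+)$&$n$
\end{tabular}
\end{table}

\textit{Remark:} The constant $c$ obtained in the proof depends on the truncation point $\lambda_0$. When $\lambda_0$ is very small, these orders may emerge only in very large samples.

\subsection{The Smoothness Threshold}

Some smoothness beyond continuous differentiability is necessary, even for regular curves.

\begin{thm}
(a) If $H\le H_0+3$, then \eqref{lower} and the consistency statement of Theorem 1 hold for every $s>5/4$.

(b) For every $H\ge3$ and $1<s<5/4$, there are a regular $f_0\in C^s$ with $H_0=H-2$ and a sequence $n_l\to\infty$ such that, almost surely,
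\[
\Pi(S_0\mid Y)\le\exp(-n^{2/7})\quad\text{for $n=n_l$ and all large $l$.}
\]
\end{thm}

The failure arises because the change points have two roles. Besides setting the shape, they rescale the coefficients, which approximate $f_0'/P$. The coefficients share one prior scale, so the marginal likelihood gains a constant factor per knot when $f_0'/P$ is nearly constant. A rough curve needs about $n^{1/(2s+1)}$ knots, and this gain can exceed the price $n^{2/7}$ of splitting an extremum when $s<5/4$.

In part (a) the evidence against a turn at an endpoint, $n^{1/4}$, can be of smaller order than the cost of fitting the curve. Separate bounds on the two marginal likelihoods are then too coarse, and we compare them by mapping one model into the other. Comparisons through a change of parameter were used for other purposes by Castillo and Rousseau (2015) and Hoffmann et al.\ (2015).

\textit{Remark:} We do not decide the case $s=5/4$, or the range $5/4<s\le3/2$ when $H>H_0+3$.

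\subsection{Degenerate Stationary Points}

Regularity cannot be dropped either, however smooth the curve.

\begin{thm}
Let $f_0'(x)=c_0M\prod_{l=1}^H(x-z_l)$, where $c_0>0$ and the points $z_l\in(0,1)$ are not all distinct, so that $H_0\le H-2$. The posterior probability that $f$ has exactly $H$ strict local extrema in $(0,1)$ tends to one almost surely.
\end{thm}

For example, let $M>0$. With $H=2$, the posterior concludes that the strictly increasing function $(x-1/2)^3$ is `N' shaped. With $H=3$, it finds three extrema in $(x-1/2)^4$, whose derivative vanishes only at its minimum.

\textit{Remark:} A spline can have fewer extrema than $P$ has sign changes, since $g$ can vanish. If $P$ has pattern $S_0$ and $f$ is uniformly close to $f_0$, however, then $f$ has shape $S_0$. The consistency statements above therefore also hold for the extrema of $f$ itself. Theorem 2(b) concerns the hypotheses as defined in \S2.2.

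\section{A Prior That Is Consistent for Every Shape}

Let $\omega(f)$ be the smallest absolute change in $f$ between consecutive points of the set formed by $0$, $1$ and the change points in $(0,1)$. Enlarge the prior of \S2.1 by drawing $H\in\{0,1,\ldots\}$ with probability proportional to $\exp(-2^H)$, and taking $M=\pm|\mathcal A|^{-H}$ with equal probabilities. Fix $q>3$ and reweight this distribution by
\[
\exp\{-\omega(f)^{-q}\},
\]
which is read as zero when $\omega(f)=0$. Let $\Pi^\dagger$ be an equal mixture of the normalized result and a normal prior on constant functions. Under $\Pi^\dagger$, the sign pattern of $P$ is the actual shape of every nonconstant $f$.

\begin{thm}
Let $f_0$ be any Lipschitz function with finitely many monotone pieces. There is a constant $c>0$ such that, almost surely for all large $n$,
\[
\Pi^\dagger(\text{$f$ has shape $S_0$}\mid Y)\ge1-\exp\{-c\,n^{q/(2q+3)}\}.
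\]
Hence the Bayes factor for any set of shapes containing $S_0$, against any nonempty set not containing it, tends to infinity almost surely.
\end{thm}

The theorem gives consistent tests, under both hypotheses, of monotonicity, of unimodality and of any other statement about the sequence of extrema. The exponential tail of the coefficients forces the posterior to approach $f_0$ uniformly at a polynomial rate. A spurious extremum must then be shallow, and the weight removes shallow extrema. The result is necessarily pointwise in $f_0$, because no procedure detects arbitrarily small oscillations at a fixed sample size.

\appendix
\section*{Appendix 1}

\subsection*{Preliminary results}

Positive constants $c,C$ may depend on $f_0$, $\sigma_0$ and the prior. The sample size is large, and $o(\cdot)$ terms are uniform over the splines under discussion. For each $n$ we discard finitely many data events of probability $O(n^{-2})$, so the Borel--Cantelli lemma gives the almost sure statements. Write $\|u\|_I^2=\sum_{x_i\in I}u(x_i)^2$, with inner product $\langle\cdot,\cdot\rangle_I$, and omit $I=[0,1]$. A cell is an interval between consecutive knots, $I_k$ is the support of $B_k$, and $\beta_{\max}=\max_{k\geq1}\beta_k$.

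We use three standard facts about B-splines (de Boor, 2001; Ramshaw, 1989; Curry and Schoenberg, 1966).
\begin{itemize}
\item[(S1)] The $B_k$ are nonnegative and sum to one, and $I_k$ consists of at most $j+1$ cells. Inserting knots preserves nonnegativity of the coefficients.
\item[(S2)] The coefficient $\beta_k$ is the polar form, at the $j$ inner knots of $B_k$, of the polynomial representing $g$ on any cell of $I_k$. It is therefore unchanged by inserting knots outside $I_k$. Also $|\beta_k-v|\le C\sup_I|g-v|$ for every constant $v$, where $I$ is the longest cell of $I_k$.
\item[(S3)] If $B_k$ has knots $t_0<\cdots<t_{j+1}$, then $\sum_{i\ge k}B_i$ is the distribution function of $\sum_{i=0}^j\xi_it_i$, with $\xi$ uniform on the unit simplex.
\end{itemize}
For polynomials $u,v$ of bounded degree on an interval $I$, equivalence of norms gives $\sup_I|u'|\le C|I|^{-1}\sup_I|u|$ and $\sup_I|uv|\asymp\sup_I|u|\sup_I|v|$. If $n|I|$ is large, it also gives $\|u\|_I^2\asymp n|I|\sup_I|u|^2$.

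The prior probability of a tree is
\begin{align}
\pr(T)=\prod_{v\in T}2^{-\dep(v)}\prod_{v\in\partial T}\{1-2^{-\dep(v)}\},\label{tree}
\end{align}
where $\partial T$ is the set of its $K+1$ absent children. Each factor in the second product is at least $1/2$. There are at most $4^k$ trees with $k$ nodes, and in each at least half the nodes have depth at least $\log_2k-2$. Together with a union bound over the coefficients, this gives, for large $k$ and all $t$,
\begin{align}
\Pi(K\ge k)\le\exp(-ck\log k),\qquad\Pi(\lambda\beta_{\max}>t)\le C\exp(-t).\label{tails}
\end{align}

By chi-squared tail bounds we may assume that $\|\eps\|^2\asymp n$. We may also assume that, on every interval, the projection of $\eps$ onto the span of $f_0$ and the polynomials of degree at most $\log_2n+j+1$ has squared norm at most $C\log n$. If $u$ has $k$ pieces, each in this span, then
\begin{align}
|\langle\eps,u\rangle|\le C(k\log n)^{1/2}\|u\|.\label{noise1}
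\end{align}
If $u$ has total variation $V$ on an interval $I$ containing $m$ design points, then
\begin{align}
2|\langle\eps,u\rangle_I|\le\tfrac12\|u\|_I^2+C\{1+(V^2m)^{1/3}\}\log n.\label{noise2}
\end{align}
To see this, split $I$ into $k=\lceil(V^2m)^{1/3}\rceil$ nearly equal blocks, with $k$ truncated to $[1,m]$. Apply \eqref{noise1} to the block means of $u$. Summation by parts bounds the remainder by $CV(k^{-1}m\log n)^{1/2}$.

Put $Q(f)=\|f-f_0\|^2-2\langle\eps,f-f_0\rangle$. If $\sigma^{-2}\sim\mathrm{Ga}(a,b)$, the likelihood ratio of $f$ to $f_0$ after integrating out $\sigma$ is
\[
L(f)=\{1+Q(f)/(2b+\|\eps\|^2)\}^{-(a+n/2)}.
\]
Thus $-\log L$ is an increasing concave function of $Q$. It vanishes at zero, and its derivative lies in $[c,C]$ for $|Q|\le cn$. Let $Z(A)=\int_AL\,d\Pi$, and let $Z$ be the integral over all parameters, so that $\Pi(A\mid Y)=Z(A)/Z$.

The integrated likelihood of $f_0$ is at least $1/n$ times the true density of $Y$, as one sees by integrating over $|\sigma^{-2}-n/\|\eps\|^2|\le n^{-1/2}$. Markov's inequality now shows that, for any nonrandom parameter set $A$ and data event $\mathcal E$,
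\begin{align}
Z(A)1_{\mathcal E}\le n^3\,\pr(A\cap\mathcal E)\label{markov}
\end{align}
outside an event of probability $n^{-2}$. Here $\pr$ is the joint prior law of the parameters and the data. In particular, $Z(A)\le n^3\Pi(A)$.

The first lemma is the usual prior mass argument (Ghosal and van der Vaart, 2007).

\begin{lmma}
Let $n^c\le R\le n$ and suppose that $Z\ge\exp\{-o(R)\}$. For each $\delta>0$, the set
\[
\mathcal G=\{K\le\delta R/\log n,\ \ \lambda\beta_{\max}\le\delta R,\ \ \|f-f_0\|^2\le\delta R\}
\]
has posterior probability at least $1-\exp(-cR)$. If $f_0$ is Lipschitz and $R\le n^{1/2}$, then $\|f-f_0\|_\infty\le C(R^2/n)^{1/3}$ on $\mathcal G$.
\end{lmma}

\begin{proof}
For $\delta'\le\delta$, \eqref{tails} and \eqref{markov} dispose of the event that $K>\delta'R/\log n$ or $\lambda\beta_{\max}>\delta R$. Outside this event, \eqref{noise1} gives $Q(f)\ge\|f-f_0\|^2/2-C\delta'R$. For small $\delta'$, therefore, $L\le\exp(-cR)$ whenever $\|f-f_0\|^2>\delta R$.

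On $\mathcal G$, the function $f-f_0$ has Lipschitz constant $CR$. If its supremum norm is $v\geq CR/n$, then $\|f-f_0\|^2\ge cnv^2\min(v/R,1)$. The last claim follows.
\end{proof}

Let $\Delta(x)$ be the distance from $x$ to the turning points $a_i$ of $f_0$, with $\Delta=1$ if there are none. We ignore the null event that a root coincides with another root, an $a_i$ or an endpoint.

\begin{lmma}
Let $f_0$ be regular. Every spline in a hypothesis $S\ne S_0$ satisfies
\[
R:=1+\beta_{\max}+\|f-f_0\|^2\ge c\,n^{\gamma(S)}.
\]
\end{lmma}

\begin{proof}
We may assume that $u=(R/n)^{1/5}$ is smaller than a suitable constant. Call $x$ \emph{bad} if $f'(x)f_0'(x)\le f_0'(x)^2/2$. At a bad point, $|f'-f_0'|\ge c\Delta$. Any interval $I$ has $\sup_I\Delta\ge c|I|$ and contains a subinterval $I'$ of length $c|I|$ on which $\Delta\ge\sup_I\Delta/2$. If all points of $I'$ are bad, then $f-f_0$ is monotone there with slope at least $c\sup_I\Delta$ in absolute value, so
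\begin{align}
n|I|^3\sup\nolimits_I\Delta^2\le C(1+\|f-f_0\|_I^2)\le CR.\label{bad}
\end{align}

Apply this to the components of $\{Pf_0'<0\}$, which consist of bad points. Each has length at most $Cu$, so none joins two points of $\{0,a_1,\ldots,a_{H_0},1\}$. Every interior root and every $a_i$ is an endpoint of exactly one component. The components therefore define a \emph{pairing}:
\begin{itemize}
\item each $a_i$ is paired with a root within distance $Cu$;
\item each of the $e$ ends at which the directions differ is paired with a root within distance $C(R/n)^{1/3}$;
\item the other interior roots are paired with one another.
\end{itemize}
There are $p$ pairs of the last kind, so $p\ge0$. This proves the lemma when $\gamma(S)=1$.

Suppose that $e\ge1$, and let $\alpha$ be a root paired with an end. Since $|f'(x)|\le CR|x-\alpha|$, an interval of length $c/R$ next to $\alpha$ is bad. By \eqref{bad}, $nR^{-3}\le CR$, and so $R\ge cn^{1/4}$.

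Suppose that $p\ge1$, and take a pair $\alpha<\alpha'$. Put $t=\max\{\Delta(\alpha),u\}$ and $\ell=\{R/(nt^2)\}^{1/3}\le u$. By \eqref{bad}, $\alpha'-\alpha\le C\ell$. For a large constant $C_1$, an interval $I$ of length $C_1\ell$ with endpoint $\alpha$ has $\sup_I\Delta\ge t$ and violates \eqref{bad}. Its subinterval $I'$ thus contains a point $x$ that is not bad, and $|f'(x)|\ge ct$ there.

If $H_0=0$, then $t=1$ and $|f'(x)|\le CR\ell^2$, which gives $R\ge cn^{2/5}$. Otherwise, the root paired with the turning point nearest to $\alpha$ is within $Ct$ of $x$. Hence $ct\le CR\ell^2t$, that is, $R^5\ge cn^2t^4$. As $t\ge u$, we obtain $R\ge cn^{2/7}$.

Finally, if $p>H_0\geq1$, the left roots of two pairs have the same nearest turning point. Apply the argument to the pair with the larger $t$. The other pair supplies two more roots within $Ct$ of $x$, so $ct\le CR\ell^2t^3$. This is $R^5t^2\ge cn^2$, and $R\ge cn^{2/5}$ follows.
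\end{proof}

\begin{lmma}
(a) Let $f_0$ have an attainable shape $S_0$ and belong to $C^s$, or be Lipschitz with $s=1$. Then $Z(S_0)\ge\exp\{-Cn^{1/(2s+1)}\log n\}$. The splines that give this bound converge uniformly to $f_0$, and their interior roots converge to turning points of $f_0$.

(b) If $f_0\in C^2$ is regular and $S\ne S_0$ is attainable, then $Z(S)\ge\exp\{-Cn^{\gamma(S)}\}$.
\end{lmma}

\begin{proof}
We use the device of matching integrals from the proof of Theorem 1 of Wheeler et al. Fix the knots and $P$. Let $F$ be Lipschitz with $F'P\ge0$, and with $F'=0$ on every $I_k$ that contains a zero of $P$. Put $\beta_0=F(0)$. Put $\beta_k=0$ if $F'=0$ on $I_k$, and $\beta_k=\int F'B_k/\int PB_k$ otherwise. The latter is a weighted average of $F'/P$ over $I_k$. In the identity $F(x)-f(x)=\sum_k\int_0^x(F'-\beta_kP)B_k$, the $k$th term vanishes outside $I_k$. Hence
\begin{align}
|f(x)-F(x)|\le C\max_{k:\,x\in I_k,\,\beta_k>0}\ |I_k|\sup_{u,v\in I_k}\Big|F'(u)-F'(v)\frac{P(u)}{P(v)}\Big|.\label{match}
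\end{align}
To \emph{flatten} $f_0$ at $z$ with radius $t$, we compose it with $x\mapsto z+t\psi\{(x-z)/t\}$. Here $\psi$ is smooth and nondecreasing, zero on $[-1,1]$, and the identity outside $[-2,2]$.

In each case we construct one spline $f$, possibly with repeated roots, having depth at most $\log_2n$ and $\sum_{k\ge1}\beta_k\le n$. Unused roots are put at fixed points of $\mathcal A\setminus[0,1]$ so that $Pf_0'\ge0$, which attainability allows. We then increase the coefficients and move the roots by at most $n^{-2}$, moving roots at $0$ or $1$ inward. This changes $f$ by $O(1/n)$ and produces the required shape $S$. Restricting to $\pi\le1/2$ and $\lambda\le\lambda_0+1$, we obtain from \eqref{tree} and \eqref{noise1}
\begin{align}
-\log Z(S)\le C\Big(K\log n+\sum_{k\ge1}\beta_k+\|f-f_0\|^2\Big).\label{cost}
\end{align}

For (a), use equally spaced dyadic knots with spacing $h\asymp n^{-1/(2s+1)}$. Put one root at each turning point, and obtain $F$ by flattening there with radius $2(j+1)h$. On the supports that enter \eqref{match}, we have $\Delta\ge(j+1)h$, $|F'|\le C\Delta^{s-1}$ and $|P(u)/P(v)-1|\le Ch/\Delta$, and $F'$ oscillates by at most $Ch^{s-1}$. Thus $\|f-f_0\|_\infty\le Ch^s$. Also $\beta_k\le C/\Delta$, so $\sum\beta_k\le Ch^{-1}\log n$. Now apply \eqref{cost}.

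For (b) with $p<0$, any fixed set of uniformly bounded splines in $S$ with positive prior probability suffices. For $p\ge0$, choose sites $z$ with labels $(m,r)$ as follows. The $e$ ends at which the directions differ get $(1,0)$. Any $\min(p,H_0)$ of the $a_i$ get $(2,1)$, and the other $a_i$ get $(0,1)$. If $p>H_0$, then $p-H_0$ further interior points get $(2,0)$. Give $P$ a root of multiplicity $m+r$ at $z$, and flatten at $z$ with radius $t_z=n^{-1/(m+2r+3)}$.

For a small constant $c_1$, define
\[
h(x)=c_1n^{-1/5}\prod_z(|x-z|+t_z)^{(2-2r-m)/5}.
\]
Let $z$ be the site nearest to $x$ and $t=|x-z|+t_z$. Then $h(x)\asymp c_1t(t_z/t)^{(m+2r+3)/5}$, and $h$ has Lipschitz constant $Cc_1$. Bisect dyadic cells until each is no longer than the minimum of $h$ on it. Then $|I_k|\asymp h(x)$ for $x\in I_k$, and $K\le C\int1/h\le Cn^{1/5}$.

A support meeting $\{F'\ne0\}$ stays at distance at least $t_z/2$ from each site $z$. On such a support, $|F'|\le Ct^r$, $|F''|\le Ct^{r-1}$, $|P|\asymp t^{m+r}$ and $|P'/P|\le C/t$. Hence $\beta_k\le Ct^{-m}$ and, by \eqref{match}, $|f-F|\le Ch^2t^{r-1}$. It follows that
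\begin{align*}
\|f-F\|^2+\sum\beta_k&\le C\int_0^1(nh^4t^{2r-2}+t^{-m}/h)\,dx\\
&\le C\sum_zn^{1/5}\int_{t_z}^2t^{(2r-4m-2)/5}\,dt\le C\Big(n^{1/5}+\sum_zt_z^{-m}\Big).
\end{align*}
Also $\|F-f_0\|^2\le C\sum_znt_z^{2r+3}=C\sum_zt_z^{-m}$. Since $\max_zt_z^{-m}=n^{\gamma(S)}$, \eqref{cost} completes the proof.
\end{proof}

\subsection*{Proofs of results}

\begin{proof}[Proof of Theorem 1]
Suppose that $\gamma(S)>1/(2s+1)$. By Lemma 3(a), Lemma 1 applies with $R=n^{\gamma(S)}$. Since $\lambda>\lambda_0$, Lemma 2 shows that $S\cap\mathcal G$ is null for small $\delta$. Thus $\Pi(S\mid Y)\le\exp\{-cn^{\gamma(S)}\}$. When $s>3/2$, this covers all of the finitely many wrong shapes, which gives consistency and \eqref{lower}. For $s=2$, the reverse bound follows from Lemma 3(b) and $Z\le n^3$.
\end{proof}

\begin{proof}[Proof of Theorem 2(a)]
The preceding argument covers $\gamma(S)\ge2/7$, so let $p=0$. Fix $R=n^\theta$ with $\max\{1/4,1/(2s+1)\}<\theta<2/7$, and take $\mathcal G$ from Lemma 1 with $\delta=1$. It suffices to show that
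\begin{align}
Z(S\cap\mathcal G)\le\exp(-cn^{1/4})\,Z.\label{goal}
\end{align}
Assume that $S$ and $S_0$ differ at $0$ and that $f_0'(0)>0$. The other cases are symmetric, because the intercept will enter only through its boundedness. Put $N=n^{1/84}$ and choose powers of two
\[
\tau\asymp N^{-22},\quad h\asymp N^{-20},\quad d\asymp N^{-16},\quad\rho\asymp N^{-13},\quad\ell\asymp N^{-9}.
\]
Then $n^{1/4}=N^{21}$, $R=o(N^{24})$, and $t:=(R/n)^{1/3}=o(h/\log n)$.

\medskip\noindent\textit{Step 1: the cost of the spurious turn.}
Fix a power of two $\eta\le1/8$ with $f_0'\ge c$ on $[0,4\eta]$. Let $f\in S\cap\mathcal G$. By the pairing in Lemma 2, exactly one root, say $\alpha_1$, lies in $[0,3\eta]$. It satisfies $\alpha_1\le Ct$, and $f$ is nondecreasing on $[\alpha_1,3\eta]$. We have
\begin{align}
|f-f_0|\le CN^{-12}\ \text{ on }[0,1],\qquad|f-f_0|\le Ct\ \text{ on }[\rho/2,2\eta].\label{sup}
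\end{align}
The first bound is from Lemma 1. For the second, by monotonicity an error $C_1t$ would force an error $C_1t/2$ on an adjacent interval of length $cC_1t$. For large $C_1$ this contradicts $\|f-f_0\|^2\le R$.

Among the $\asymp N^9$ intervals of the $\tau$-grid in $[\rho,2\rho]$, at most $CR/(n\tau^3)\le CN^6$ have $|f-f_0|>\tau$ throughout. By monotonicity there is therefore a multiple $z$ of $\tau$ in $[\rho,2\rho]$ such that
\begin{align}
|f-f_0(z)|\le C\tau\ \text{ on }[z,z'],\qquad z'=z+(j+1)\tau.\label{junction}
\end{align}
Take the first such $z$.

Let $\beta_{\rm in}$ be the largest coefficient of a B-spline whose support begins before $z$. Put $E=\|f-f_0\|^2_{[0,z']}$ and $\Lambda=\prod_{l\ge2}(t+|\alpha_l|)\le C$. By \eqref{bad}, $[0,Ct]$ contains a point that is not bad, and there $c\le|f'|\le C\beta_{\rm in}t\Lambda$. Moreover, the interval $[\alpha_1,\alpha_1+c/\beta_{\rm in}]$ is bad, so $n\beta_{\rm in}^{-3}\le C(1+E)$. Hence
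\begin{align}
\beta_{\rm in}\ge c/(t\Lambda),\qquad E+\beta_{\rm in}\ge cn^{1/4}.\label{price}
\end{align}

\medskip\noindent\textit{Step 2: new roots and knots.}
Subtract $2d$ from every root in $[-d,\eta]$, obtaining $\tilde\alpha$ and $\tilde P$. On $[0,2\eta]$,
\[
\tilde P(x)\ge c(x+d)\Lambda,\qquad|\tilde P'/\tilde P|\le C/(x+d).
\]
On $[\rho,1]$, the ratio $w=P/\tilde P$ satisfies $1-Cd/\rho\le w\le1$ and $|w'|\le Cd/x^2$.

Let $m>j+1$ be a large constant. Let $U$ be the smallest tree containing the multiples of $\ell$ in $(0,1)$, the multiples of $h$ in $(0,\eta)$, and the multiples of $\tau$ within $3m\tau$ of $z$. The last requirement adds $O(\log n)$ nodes, and $|U|\le C/h$. Put $\tilde T=U\cup\{T\cap(z,1)\}$. This is a tree, because an ancestor to the left of $z$ of a node to the right of $z$ is an ancestor of $z$.

\medskip\noindent\textit{Step 3: new coefficients.}
Expand $g$ on the knots $T\cup U$, with coefficients $\beta_k^+\ge0$. Call a B-spline \emph{right} if its support lies in $[z,1]$. The right B-splines for $T\cup U$ and for $\tilde T$ are the same. Call one of them \emph{old} if all its knots lie in $T\cup\{1\}$. By (S2), an old B-spline is also a B-spline for $T$, with the same coefficient. All but $C/h$ of the B-splines for $\tilde T$ are old.

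Give each right B-spline the coefficient $\tilde\beta_k=w_k\beta_k^+$. Here $w_k=\int PB_k/\int\tilde PB_k$ if $I_k$ contains no root, and $w_k=w(\min I_k)$ otherwise. In both cases $w_k$ is a value of $w$ on $I_k$ and depends only on $(\alpha,T,z)$. With sums over the right B-splines, define
\[
f_{\rm r}(x)=f(1)-\int_x^1P\sum\beta_k^+B_k,\qquad\tilde f_{\rm r}(x)=f(1)-\int_x^1\tilde P\sum\tilde\beta_kB_k.
\]
Both are constant on $[0,z]$. Also $f_{\rm r}=f$ on $[z',1]$, and $f(z)\le f_{\rm r}\le f(z')$ on $[z,z']$.

By \eqref{sup} and piecewise monotonicity, $\beta_k^+\int|P|B_k\le\int_{I_k}|f'|$ is at most $Ch$ if $I_k\subset[0,\eta]$, and at most $C\ell$ otherwise. In $u=\tilde f_{\rm r}-f_{\rm r}$, the $k$th term vanishes outside $I_k$ unless $I_k$ contains a root. Only boundedly many supports contain a root, and they lie beyond $\eta$. The bound on $w'$ gives
\begin{align}
|u(x)|\le Ch^2d/x^2+C\ell^2d\quad(x\ge z),\qquad\|u\|_{[z,1]}^2\le Cn(h^4d^2\rho^{-3}+\ell^4d^2)\le CN^{16}.\label{u}
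\end{align}
In particular $u=o(\tau)$. By \eqref{junction}, $v=\tilde f_{\rm r}(z)$ is within $C\tau$ of $f_0(z)$, where $C$ does not depend on $m$.

Let $F$ equal $f_0$ on $[0,z-2m\tau]$, equal $v$ on $[z-m\tau,1]$, and be linear in between. For large $m$, it is nondecreasing with bounded slope. Matching integrals with $\tilde P$ and $\tilde T$ gives a spline $\tilde f_{\rm l}$ that uses only supports in $[0,z]$ and equals $v$ on $[z,1]$. Set $\tilde f=\tilde f_{\rm l}+\tilde f_{\rm r}-v$. This is a local extrema spline with roots $\tilde\alpha$ and knots $\tilde T$. By \eqref{match} and \eqref{junction}, on $[0,z']$,
\[
|\tilde f-f_0|\le C\{h^s+h^2/(x+d)+\tau1_{(|x-z|\le3m\tau)}\}.
\]
Since $s>5/4$,
\begin{align}
\|\tilde f-f_0\|^2_{[0,z']}\le Cn(\rho h^{2s}+h^4/d+\tau^3)\le C(N^{71-40s}+N^{20})=o(n^{1/4}).\label{left}
\end{align}

\medskip\noindent\textit{Step 4: the coefficients that are not old.}
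Let $\Sigma$ be their sum. Those of $\tilde f_{\rm l}$ are at most $C/\{(x+d)\Lambda\}$ for $x\in I_k$, and so contribute at most $C\log n/(h\Lambda)$.

A right B-spline that is not old has a knot in $U\setminus T$. No descendant of that knot is in $T$, so the support contains a whole cell of $U$. Let $I$ be the longest cell of the support. By (S2), $\tilde\beta_k\le C\sup_I|f'|/\sup_I|P|$. Each $I$ serves at most $j+1$ B-splines. As $f$ is a polynomial on $I$, \eqref{sup} bounds its derivative there. There are three cases.
\begin{itemize}
\item If $I\subset[\rho,2\eta]$ and $|I|\ge h$, then $|f'|\le C$ and $|P|\ge cx\Lambda$ on $I$. These cells contribute at most $C\log n/(h\Lambda)$.
\item For $O(\log n)$ B-splines near $z$ we know only that $|I|\ge\tau$, so $|f'|\le Ch/\tau$. They contribute at most $CN^{15}\Lambda^{-1}\log n$.
\item Otherwise $I\subset[\eta,1]$, $|I|=\ell$ and $|f'|\le C$. Apart from $\alpha_1$ and the roots paired with the $a_i$, there are at most $H-H_0-1\le2$ roots, each outside $(0,1)$ or within $Ct$ of $1$. So at most two roots lie within a small fixed distance of $I$. If the nearest is at distance $r$, then $\sup_I|P|\ge c(r+\ell)^2$. These cells contribute at most $C\ell^{-2}\le CN^{18}$.
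\end{itemize}
By \eqref{price},
\begin{align}
\Sigma\le C\log n/(h\Lambda)\le\beta_{\rm in}/4.\label{sigma}
\end{align}

\medskip\noindent\textit{Step 5: comparison of likelihoods.}
On $[0,z']$, both $f-f_0$ and $\tilde f-f_0$ have total variation at most $CN^{-12}$, and there are at most $CN^{71}$ design points. The last term of \eqref{noise2} is then $O(N^{16})$. By \eqref{left}, this interval contributes at most $-E/2+o(n^{1/4})$ to $Q(\tilde f)-Q(f)$. The interval $(z',1]$ contributes $\|u\|^2+2\langle f-f_0-\eps,u\rangle$, taken over that interval. By \eqref{noise1} and \eqref{u}, this is at most $CR^{1/2}N^8\le CN^{20}$. Since $|Q(f)|+E\le CR$, we conclude that
\begin{align}
L(f)\le L(\tilde f)\exp\{-cE+o(n^{1/4})\}.\label{lik}
\end{align}

\medskip\noindent\textit{Step 6: comparison of priors.}
Integrate out $\pi$, and fix $\lambda$, $\alpha$, $T$ and the value of $z$. Let $\mu$ be the law of the vector $\beta_{\rm old}$ of old coefficients given $\lambda$. It is the same for $T$ and $\tilde T$. Let $\bar L(b)$ be the prior mean of $L$ given $\lambda$, $\tilde\alpha$, $\tilde T$ and old coefficients $b$.

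Inequality \eqref{lik} persists when the intercept of $\tilde f$ and its coefficients that are not old are increased by at most $n^{-2}$. There are at most $n$ coefficients, so under the beta prior each is nonzero with conditional probability at least $c/n$ given the others. Also $\lambda_0<\lambda\le R/\beta_{\rm in}\le n$. This box of parameters therefore has conditional probability at least $\exp(-\lambda\Sigma-Ch^{-1}\log n)$. Combining this with \eqref{price}, \eqref{sigma} and \eqref{lik} gives
\[
L(f)\le\bar L(w\beta_{\rm old})\exp(\lambda\beta_{\rm in}/2-cn^{1/4}),
\]
where $w\beta_{\rm old}$ has entries $w_k\beta_k$.

The coefficients defining $\beta_{\rm in}$ are not old, so the conditional mean of $\exp(\lambda\beta_{\rm in}/2)$ given $\beta_{\rm old}$ is at most $2(K+j+1)$. The map $b\mapsto wb$ preserves the pattern of zeros, and $w_k\le1$. The image of $\mu$ under it thus has density at most
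\[
\prod_kw_k^{-1}\le\exp(CRd/\rho)=\exp\{o(n^{1/4})\}
\]
with respect to $\mu$. Hence the conditional integral of $L$ over the splines in $S\cap\mathcal G$ with these values of $\lambda,\alpha,T,z$ is at most $\exp(-cn^{1/4})$ times the prior mean of $L$ given $(\lambda,\tilde\alpha,\tilde T)$.

It remains to integrate over these values. All trees $T$ leading to a given $\tilde T$ contain the nodes of $\tilde T\setminus U$ and omit the children of those nodes that are absent from $\tilde T$. By \eqref{tree}, their total probability is at most $(4n)^{|U|}\pr(\tilde T)=\exp\{o(n^{1/4})\}\pr(\tilde T)$. The map $\alpha\mapsto\tilde\alpha$ is a translation on each of $2^H$ pieces, and the density of $\alpha$ is bounded above and below. There are at most $nH$ choices of $z$ and of the label of the spurious root. This proves \eqref{goal}.
\end{proof}

\begin{proof}[Proof of Theorem 2(b)]
Let $\zeta<1/8$ be a small power of two, chosen at the end. In this proof $c$ and $C$ do not depend on $\zeta$, whereas $c_\zeta$, $C_\zeta$ and the $o(\cdot)$ terms may.

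\medskip\noindent\textit{Step 1: the curve.}
Let $J=J_1\cup J_2$, where $J_1=[3/4,3/4+\zeta]$ and $J_2=[1/2+\zeta,1/2+2\zeta]$. Let $P_*$ be the polynomial in \eqref{model} with a triple root at $1/2$ and $H-3$ distinct roots in $(0,1/4)$. Let $G_0$ be positive and smooth away from $1/2$, equal to $(x-1/2)^{-2}$ near $1/2$, and equal to one for $|x-1/2|\ge\zeta/2$. For a power of two $h$, let $W_h$ be the alternating sum of the B-splines of degree $j$ on the grid $h\mathbb Z$ that are supported in $J$.

Fix $\theta$ with $2/7<\theta<1/(2s+1)$. Choose decreasing powers of two $h_l$ and put $n_l=\lceil h_l^{-1/\theta}\rceil$, in such a way that $\sum_lh_l^{s-1}\le1/2$ and $\sum_{i>l}h_i^{s-1}\le1/n_l$. Define $f_0(0)=0$ and
\[
f_0'=P_*\Big(G_0+\sum_lh_l^{s-1}W_{h_l}\Big).
\]
Since $|W_h|\le1$ and $|W_h'|\le C/h$, the function $f_0$ is in $C^s$. It is regular, with $H_0=H-2$.

Let $n=n_l$ and $h=h_l$. Let $f_1$ be obtained by stopping the series at $l$, so that $\|f_1-f_0\|_\infty\le C/n$. Divide $J$ into $D=2\zeta/h$ \emph{blocks} $I=[x_I,x_I+h)$. Note that $D$ has order $n^\theta$. Let $\mathcal V$ be the set of multiples of $h$ interior to $J$, and put
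\[
\Omega=\prod_{v\in\mathcal V}2^{-\dep(v)}\ \prod_I\frac1{(nh^3)^{1/2}|P_*(x_I)|}.
\]
We will show that $Z\ge C^{-D}\Omega$, while the true shape contributes only $(C\zeta)^D\Omega$.

\medskip\noindent\textit{Step 2: the lower bound.}
Apply the construction of Lemma 3(b) to $\int_0^xP_*G_0$, with $P=P_*$. It uses $C_\zeta n^{1/5}$ knots, its coefficient sum and squared error are at most $C_\zeta n^{2/7}=o(D)$, and $g=1$ near $J$. Insert the knots $\mathcal V$ and add $\sum_{i\le l}h_i^{s-1}W_{h_i}$ to $g$. The resulting spline $f_*$ has $\|f_*-f_0\|^2\le C_\zeta n^{2/7}$, and its coefficients on supports in $J$ lie in $[1/2,3/2]$. By \eqref{noise1}, $\langle\eps,f_*-f_0\rangle=o(D)$.

Perturb those coefficients by amounts $\delta_k$. Within each of $J_1$ and $J_2$, require the partial sums of $\delta_k\int P_*B_k$ to be at most $(nh)^{-1/2}$ in absolute value, and the full sum to be at most $1/n$. Then $\delta_k=o(1)$. The curve changes by at most $C(nh)^{-1/2}$ on $J$ and $2/n$ elsewhere, so the change has squared norm at most $CD$.

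The set of perturbations is symmetric. On at least half of it, the change has nonnegative inner product with $\eps$, and there $Q\le CD$. Passing to partial sums is a triangular change of variables, so the volume of this set is at least $C^{-D}$ times the second product in $\Omega$. For $\pi\le1/2$ and $\lambda\le\lambda_0+1$, the prior density on it is at least $C^{-D}$. By \eqref{tree}, the tree has probability at least $C^{-D}$ times the first product in $\Omega$. Perturbing the other parameters as in Lemma 3 costs a factor $\exp\{-o(D)\}$. Hence
\begin{align}
Z\ge C^{-D}\Omega\ge\exp(-CD\log n).\label{Zlow}
\end{align}

\medskip\noindent\textit{Step 3: splines with the true shape.}
Take $\mathcal G$ from Lemma 1 with $R=D\log^2n$ and $\delta=1$, and let $f\in S_0\cap\mathcal G$. By the pairing in Lemma 2, $H-2$ roots are within $o(1)$ of the turning points, and the other two lie outside $(0,1)$. Thus $|P|\asymp|x-1/2|$ on $J$, and $g_I=f_0'(x_I)/P(x_I)$ satisfies
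\begin{align}
g_I\asymp1\ \text{ on }J_1,\qquad g_I\asymp\zeta^2\ \text{ on }J_2,\qquad g_I|P(x_I)|\asymp|P_*(x_I)|.\label{scales}
\end{align}
Put $\kappa=\{1-\theta(2s+1)\}/4>0$, and call a count \emph{negligible} if it is $o(D/\log n)$.

Suppose that an odd multiple $v$ of $h$ in $J$ is not a knot. Then $f$ is a polynomial on $[v-h,v+h]$. Except for boundedly many $v$ near the ends of $J$, the derivative of $f_1$ of order $j+1$ jumps at $v$ by at least $c_\zeta h^{s-1-j}$. By equivalence of norms, the squared error on this interval is at least $c_\zeta nh^{2s+1}\ge c_\zeta n^{4\kappa}$. The number of such $v$ is therefore negligible. The nodes of $\mathcal V\setminus T$ form complete subtrees having these $v$ as leaves, so $|\mathcal V\setminus T|$ is negligible too.

Let $K_I$ be one plus the number of knots interior to the block $I$. Call $I$ \emph{usable} if $x_I,x_I+h,\ldots,x_I+(j+1)h$ are knots and $K_I\le n^\kappa$. Since $K\le D\log n$, all but negligibly many blocks are usable.

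By (S3), the $K_I$ B-splines whose supports begin in a usable block sum to at least $(2j)^{-j}$ on its right half. Hence the average of $f$ over the design points in $I$ has, with respect to one of their coefficients, a partial derivative of absolute value at least
\begin{align}
c\,h|P(x_I)|/K_I.\label{pivot}
\end{align}
Choose such a coefficient as a function of $(T,\alpha)$ alone, and call it the \emph{pivot} of $I$. It does not affect $f$ to the left of $I$.

The support of the pivot lies in $[x_I,x_I+(j+1)h]$, and by \eqref{pivot} its longest cell $I'$ has length at least $chn^{-\kappa}$. If the pivot is below $g_I/2$, then $\sup_{I'}|g-g_I|\ge c_\zeta$ by (S2). On $I'$, the polynomial $f-g_I\int P$ then has a derivative with supremum at least $c_\zeta$, while $f_0-g_I\int P$ has derivative $o(1)$. This forces $\|f-f_0\|_{I'}^2\ge c_\zeta n|I'|^3\ge c_\zeta n^\kappa$. Each cell serves at most $j+1$ pivots. So all but negligibly many blocks are usable and have a pivot of at least $g_I/2$. Let $\mathcal I$ be the set of these blocks.

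\medskip\noindent\textit{Step 4: the upper bound.}
Let $n_I\asymp nh$ be the number of design points in $I$, and let $X_I=n_I^{-1/2}\sum_{x_i\in I}\{y_i-f_0(x_i)\}$. Under the true distribution, $\mathcal E=\{\sum_IX_I^2\le2\sigma_0^2D\}$ has probability at least $1-\exp(-cD)$. In view of \eqref{markov}, it is enough to bound $\pr(S_0\cap\mathcal G\cap\mathcal E)$.

There are $\exp\{o(D)\}$ possible sets $\mathcal I$, so fix one. Condition on $T$ and $\alpha$ having the properties found in Step 3 for this set. Condition also on $\lambda$, $\pi$, the errors, the intercept and all coefficients other than the pivots of blocks in $\mathcal I$. Then $(X_I)_{I\in\mathcal I}$ is a triangular affine function of the pivots, with diagonal entries at least $n_I^{1/2}$ times \eqref{pivot} in absolute value. The event $\mathcal E$ confines this vector to a ball of radius $\sigma_0(2D)^{1/2}$ in dimension at least $D/2$, whose volume is at most $C^D$. On the relevant region, the pivots have joint density at most $\prod\lambda\exp(-\lambda g_I/2)$. By \eqref{scales}, the conditional probability is at most
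\[
C^D\prod_{I\in\mathcal I}\frac{K_I\,\phi(\lambda g_I)}{(nh^3)^{1/2}|P_*(x_I)|},\qquad\phi(x)=x\exp(-x/2).
\]
Now $\phi(x)\le\min(1,x,C/x)$. Whatever the value of $\lambda$, the values of $\phi$ at a block of $J_1$ and a block of $J_2$ therefore have product at most $C\zeta^2$. The set $\mathcal I$ contains $D/2-o(D)$ disjoint pairs of this kind. Extending the product of denominators to all blocks costs $\exp\{o(D)\}$.

Finally, average over $T$. Given $T\cap\mathcal V$, the $K_I$ are independent with means at most two, so their product has mean at most $2^D$. The probability that $|\mathcal V\setminus T|$ is negligible is at most $\exp\{o(D)\}\prod_{v\in\mathcal V}2^{-\dep(v)}$, since each missing node accounts for a factor of at most $n^2$ in a union bound. Altogether, $Z(S_0\cap\mathcal G)\le(C\zeta)^D\Omega$.

By \eqref{Zlow} and Lemma 1, a sufficiently small $\zeta$ gives $\Pi(S_0\mid Y)\le\exp(-D)+\exp(-cR)$. This is at most $\exp(-n^{2/7})$ for large $l$.
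\end{proof}

\begin{proof}[Proof of Theorem 3]
The function $f_0$ has the form \eqref{model} with $T=\{1/2\}$ and $g=c_0$, so \eqref{cost} gives $Z\ge n^{-C}$. Fix $\kappa$ with $0<\kappa<1/\{2(H+j+2)\}$. The prior probability that $T$ reaches depth $k$ is at most $2^k\prod_{i\le k}2^{-i}$. By \eqref{markov} and Lemma 1, with posterior probability tending to one, every cell has length at least $n^{-\kappa}$ and $\|f-f_0\|^2\le n^\kappa$.

On each cell $I$, the function $f-f_0$ is then a polynomial of degree at most $H+j+1$ that is bounded by $Cn^{\kappa-1/2}$. Its coefficients are $O\{n^{(H+j+2)\kappa-1/2}\}=o(1)$. If $g_I$ is the polynomial representing $g$ on $I$, the coefficients of $Pg_I-f_0'$ are therefore $o(1)$.

Evaluating at $\alpha_l$ gives $f_0'(\alpha_l)=o(1)$, with $f_0'$ regarded as a polynomial on $\mathcal A$. So every root lies in $(0,1)$. The quotient in the division of $Pg_I-f_0'$ by $P$ is $g_I-c_0$, and taking this quotient is a linear map bounded uniformly in $\alpha$. Hence $g=c_0+o(1)>0$ throughout $[0,1]$. The roots are almost surely distinct, so each is a strict local extremum of $f$.
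\end{proof}

\begin{proof}[Proof of Theorem 4]
Define $Z$ using $\Pi^\dagger$. If $f_0$ is constant, the constant component gives $Z\ge n^{-C}$. Otherwise $f_0$ changes by a nonzero amount on each piece of a shortest partition. Apply Lemma 3(a) with $s=1$, $H=H_0$ and the appropriate sign of $M$. Its splines have $\omega(f)\ge c$, so their weights are bounded below. In both cases, $Z\ge\exp(-Cn^{1/3}\log n)$.

Put $R=n^{q/(2q+3)}$. Since $q>3$, we have $n^{1/3}\log n=o(R)$, and also $R\le n^{1/2}$. Lemma 1 holds for $\Pi^\dagger$. Indeed, the weight is at most one, so \eqref{tails} changes only by a constant factor. The event $H>\log_2n$ has prior probability at most $C\exp(-n)$, and outside it \eqref{noise1} applies. Finally, $|P|\le1$, so $|f'|\le\beta_{\max}$ for every $H$. Thus, with posterior probability at least $1-\exp(-cR)$,
\[
\|f-f_0\|_\infty\le\delta_n:=C(R^2/n)^{1/3}=CR^{-1/q}.
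\]
The nonconstant curves with $\omega(f)\le2\delta_n$ have prior probability at most $C\exp\{-(2\delta_n)^{-q}\}\le\exp(-cR)$. By \eqref{markov}, their posterior probability is also at most $\exp(-cR)$.

Consider any remaining curve $f$, and let $S$ be its shape. Between consecutive turning points of $f$, including the endpoints, the increments of $f_0$ have the same strict signs as those of $f$. Each such increment requires a monotone piece of $f_0$ in that direction, so $S$ is a subword of $S_0$. Since $\delta_n\to0$, the same argument at the turning points of $f_0$ shows that $S_0$ is a subword of $S$. Hence $S=S_0$. Every shape has positive prior probability, and the statement about Bayes factors follows.
\end{proof}

\section*{References}
\begin{description}
\item Castillo, I. and Rousseau, J. (2015). A Bernstein--von Mises theorem for smooth functionals in semiparametric models. \textit{Ann. Statist.} 43, 2353--2383.
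\item Chakraborty, M. and Ghosal, S. (2021). Convergence rates for Bayesian estimation and testing in monotone regression. \textit{Electron. J. Statist.} 15. arXiv:2008.01244.
\item Curry, H. B. and Schoenberg, I. J. (1966). On P\'olya frequency functions IV: the fundamental spline functions and their limits. \textit{J. Analyse Math.} 17, 71--107.
\item Davies, P. L. and Kovac, A. (2001). Local extremes, runs, strings and multiresolution. \textit{Ann. Statist.} 29, 1--65.
\item de Boor, C. (2001). \textit{A Practical Guide to Splines}, revised edition. Springer, New York.
\item Ghosal, S. and van der Vaart, A. (2007). Convergence rates of posterior distributions for noniid observations. \textit{Ann. Statist.} 35, 192--223.
\item Hoffmann, M., Rousseau, J. and Schmidt-Hieber, J. (2015). On adaptive posterior concentration rates. \textit{Ann. Statist.} 43, 2259--2295.
\item Johnson, V. E. and Rossell, D. (2010). On the use of non-local prior densities in Bayesian hypothesis tests. \textit{J. R. Statist. Soc. B} 72, 143--170.
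\item Li, M., Liu, Z., Yu, C.-H. and Vannucci, M. (2024). Semiparametric Bayesian inference for local extrema of functions in the presence of noise. \textit{J. Am. Statist. Assoc.} arXiv:2103.10606.
\item Price, M., Pati, D. and Ning, N. (2025). Stationary point constrained inference via diffeomorphisms. arXiv:2512.08735.
\item Ramshaw, L. (1989). Blossoms are polar forms. \textit{Comput. Aided Geom. Design} 6, 323--358.
\item Salomond, J.-B. (2018). Testing un-separated hypotheses by estimating a distance. \textit{Bayesian Anal.} 13, 461--484.
\item Scott, J. G., Shively, T. S. and Walker, S. G. (2015). Nonparametric Bayesian testing for monotonicity. \textit{Biometrika} 102, 617--630.
\item Wheeler, M. W., Dunson, D. B. and Herring, A. H. (2017). Bayesian local extremum splines. \textit{Biometrika} 104, 939--952. We follow the preprint, \textit{Bayesian local extrema splines}, arXiv:1604.01064.
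\end{description}

\end{document}
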